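# Nonparametric Latent Tree Graphical Models without Full Rank: Thresholds, Counterexamples, and Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Latent trees with continuous observations can be learned from kernel embeddings. However, existing guarantees require $k$ nonzero singular values in every pairwise covariance operator, where $k$ is the number of hidden states. In this paper, we ask what is possible when only the $r$th singular value is at least $\sigma>0$. If adjacent hidden variables have maximal correlation below one, the tree is always identifiable if and only if $r>(3k+1)/4$, and pairwise marginals then suffice. If their joint tables are positive, the threshold for pairwise marginals is unchanged. The full distribution, in contrast, always excludes every $k$-state model on another tree if and only if $r>(k+\sqrt k)/2$. When the competing model must also be positive, the threshold is $k/2+\Theta(\sqrt k)$. Two kernel rank tests attain the exact thresholds, with sample sizes of order $\sigma^{-4}$ and $\sigma^{-8}$. For fixed $k$, a Gaussian kernel and a small enough edge-noise constant, these exponents are minimax optimal for $r$ up to about $4k/5$ and $8k/15$ respectively.

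## 1 Introduction

Latent tree models explain the dependence among many observed variables through a hierarchy of hidden ones. They are a standard tool in phylogenetics and in the analysis of high dimensional data. Song et al. (2014) extended them to continuous, non-Gaussian observations. They proved that a pseudo-determinant of the kernel covariance operators defines a tree metric. For a fixed number $k$ of hidden states and a fixed shortest edge, this metric recovers a tree with $O$ leaves from order $\sigma^{-2}\log O$ samples. Here $\sigma$ is a lower bound on the $k$th singular value of every pairwise operator.

This full rank assumption is demanding. It fails as soon as two states of a hidden variable induce the same distribution at an adjacent leaf. In this paper, we assume a lower bound only on the $r$th singular value, and address three questions:

- How small can $r$ be for methods based on a tree metric?
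- How small can it be for methods based on all pairwise marginals, or on the whole distribution?
- How many samples does a smaller $r$ cost?

Most previous guarantees assume full rank. This applies to the log-determinant distance (Lake, 1994; Steel, 1994), to the algorithms of Mossel and Roch (2006) and Choi et al. (2011), and to the quartet tests of Anandkumar et al. (2011) and Ishteva et al. (2013). Another approach examines the ranks of flattened probability tables (Eriksson, 2005), or of their pairwise subtables (Sumner, 2017). Cohen (2026) analyzes rank tests for quantum tree networks, assuming a gap for the incorrect flattenings. Our test statistics are kernel versions of these known ones.

The closest work is by Allman and Rhodes (2006). They use flattenings to show that, with $r$ observed symbols, the tree is identifiable for *generic* parameters when $r>\sqrt k$. Rhodes and Sullivant (2012) and Kagy and Sullivant (2025) give generic results for mixtures. Such results leave an exceptional set, and mixtures can indeed imitate another tree (Matsen and Steel, 2007). We seek conditions that hold for all parameter values, as the condition of Kruskal (1977) does for tensor decompositions. We know of no earlier sharp condition of this kind for tree structure with $r<k$.

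The table gives the exact condition under which the listed information determines the tree for every model in the class.

| Adjacent hidden variables | Information used | Condition |
|---|---|---|
| positive joint table | a tree metric | $r=k$ |
| positive joint table | pairwise marginals | $r>(3k+1)/4$ |
| maximal correlation below one | pairwise marginals, or whole distribution | $r>(3k+1)/4$ |
| positive joint table | whole distribution | $r>(k+\sqrt k)/2$ |

As in Kruskal's theorem, the competing model may be any $k$-state model. This matters only in the last row. If the competitor must also be positive, the threshold lies between $k/2+\sqrt{k/8}$ and $k/2+\sqrt{k/4}$. For $k\le4$, the table shows that the full rank assumption cannot be relaxed. For $k=100$, the least admissible $r$ drops from 100 to 76 to 56. We also show that near the thresholds the rate $\sigma^{-2}$ must deteriorate to $\sigma^{-4}$ and $\sigma^{-8}$.

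The paper proceeds as follows. Sections 2 and 3 introduce the model and the technique. Section 4 presents the structure learning algorithm. Section 5 explains how we build examples, and Sections 6 to 8 prove that the thresholds are sharp. Section 9 gives the sample complexity lower bounds.

## 2 Latent Tree Graphical Models

A latent tree model is a distribution that is Markov with respect to a tree. Its leaves $X_1,\dots,X_O$, with $O\ge4$, are observed, and its other nodes are hidden. Let $K$ be a kernel with separable reproducing kernel Hilbert space $\mathcal F$ and feature map $\phi$, scaled so that $K(x,x)\le1$. We write $\mathcal C_{st}=\mathbb E[\phi(X_s)\otimes\phi(X_t)]$, and $\sigma_j(\cdot)$ for the $j$th largest singular value. Throughout, $2\le r\le k$, and we assume:

**(A1)** Every hidden variable has three neighbors and at most $k$ states.

**(A2$_r$)** $\sigma_r(\mathcal C_{st})\ge\sigma>0$ for all distinct leaves $s,t$.

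Song et al. (2014) take $r=k$. We also need the hidden edges to be noisy, since a model whose hidden variables are all equal fits every tree. We consider two conditions, each imposed on all adjacent hidden variables $U,V$, with $\gamma\in(0,1]$:

**(A3)** $|\mathrm{Cov}(f(U),g(V))|\le(1-\gamma)\sqrt{\mathrm{Var}f(U)\,\mathrm{Var}\,g(V)}$ for all $f,g$.

**(A4)** $p(u,v)\ge\gamma\,p(u)p(v)$ for all $u,v$.

We discard states of probability zero. Then (A3) holds for some $\gamma$ exactly when the bipartite support graph of $(U,V)$ is connected. Likewise, (A4) holds for some $\gamma$ exactly when the joint table is positive. Subtracting $\gamma p(u)p(v)$ from the table shows that (A4) implies (A3). When we do not specify $\sigma$ and $\gamma$, we mean that the assumptions hold for some positive values.

Any four leaves form a quartet. We write $12|34$ when the paths from leaves 1 and 2 join at a hidden node $U$, those from leaves 3 and 4 join at $V$, and a path connects $U$ to $V$. Conditions (A3) and (A4) are preserved when one variable is passed through a Markov kernel. They therefore hold for this pair $(U,V)$ as well.

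## 3 Overview of the Technique

Under (A2$_r$), each of the leaves 1 and 2 gives unbiased estimates of an $r$-dimensional space of functions of $U$. The two spaces share a subspace $E$ of dimension $\ell=2r-k$. Leaves 3 and 4 similarly share a space $E'$ of functions of $V$.

Across an incorrect split, pairwise moments contain the Gram matrix of $E+E'$, which has rank at least $2\ell-1$ under (A3). Fourth order moments contain the Gram matrix of $E\otimes E'$, which has rank $\ell^2$ under (A4). Across the correct split, both ranks are at most $k$. Comparing these numbers gives the two thresholds.

Most of the work is to show that this count loses nothing. For that purpose we rewrite a mixture of product distributions as a quartet with a noisy middle edge, using as few states as possible.

## 4 Structure Learning

### 4.1 Two Operators for a Split

For a split $ab|cd$, define operators on $\mathcal F\oplus\mathcal F$ and on $\mathcal F\otimes\mathcal F$ by

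$$
\mathcal B^{(2)}_{ab|cd}=\begin{pmatrix}\mathcal C_{ac}&\mathcal C_{ad}\\ \mathcal C_{bc}&\mathcal C_{bd}\end{pmatrix},\qquad
\mathcal B^{(4)}_{ab|cd}=\mathbb E\big[(\phi(X_a)\otimes\phi(X_b))\otimes(\phi(X_c)\otimes\phi(X_d))\big].
$$

**Lemma 1.** *Under (A1), both operators have rank at most $k$ for the correct split. Suppose also that (A2$_r$) holds and $\ell=2r-k\ge1$. Then, for each incorrect split,*

$$
\sigma_{2\ell-1}(\mathcal B^{(2)})\ge\gamma\sigma^2\ \text{ under (A3)},\qquad
\sigma_{\ell^2}(\mathcal B^{(4)})\ge\gamma\sigma^4\ \text{ under (A4)}.
$$

*Proof.* Let the correct split be $12|34$. Its two sides are independent given $U$, so both of its operators factor through $L^2(U)$. This proves the first claim.

Define $A_sf=\mathbb E[f(X_s)\mid U]$ for $s=1,2$, and $A_sf=\mathbb E[f(X_s)\mid V]$ for $s=3,4$. These maps from $\mathcal F$ to $L^2(U)$ or $L^2(V)$ have norm at most one. Since $\mathcal C_{12}=A_1^*A_2$ and $\mathcal C_{34}=A_3^*A_4$, we have $\sigma_r(A_s)\ge\sigma$.

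Let $E_s$ be the span of the top $r$ left singular vectors of $A_s$. On $E_s$, the map $A_s$ has a right inverse $J_s$ of norm at most $1/\sigma$. By counting dimensions, there are $\ell$-dimensional subspaces $E\subseteq E_1\cap E_2$ and $E'\subseteq E_3\cap E_4$.

By symmetry it suffices to treat $13|24$. For $e\in E$ and $e'\in E'$, conditional independence gives

$$
\big\langle(J_1e,J_3e'),\ \mathcal B^{(2)}_{13|24}(J_2e,J_4e')\big\rangle=\mathbb E\big(e(U)+e'(V)\big)^2 .
$$

If $\mathbb Ee'(V)=0$, then (A3) makes this at least $\gamma(\|e\|^2+\|e'\|^2)$. The constraint leaves a subspace of $E\oplus E'$ of dimension at least $2\ell-1$. The maps $J_1\oplus J_3$ and $J_2\oplus J_4$ have norm at most $1/\sigma$, which gives the first bound.

Similarly, for $g\in E\otimes E'\subseteq L^2(U)\otimes L^2(V)$, condition (A4) gives

$$
\big\langle(J_1\otimes J_3)g,\ \mathcal B^{(4)}_{13|24}(J_2\otimes J_4)g\big\rangle=\mathbb E\,g(U,V)^2\ge\gamma\|g\|^2 .
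$$

Both tensor product maps have norm at most $\sigma^{-2}$, which gives the second bound. □

### 4.2 Algorithm and Its Guarantee

The empirical operators are sample averages. Let $\mathbf K_s$ be the Gram matrix of leaf $s$. Put $\mathbf G_{ab}=\mathbf K_a+\mathbf K_b$ for order $j=2$, and let $\mathbf G_{ab}$ be their entrywise product for $j=4$. The nonzero singular values of $\widehat{\mathcal B}^{(j)}_{ab|cd}$ are those of $n^{-1}\mathbf G_{ab}^{1/2}\mathbf G_{cd}^{1/2}$.

---
**Algorithm 1** Kernel Rank Test of Order $j\in\{2,4\}$

**Input:** $n$ i.i.d. samples and the bound $k$.

1. For every four leaves, select the split that minimizes $\sigma_{k+1}(\widehat{\mathcal B}^{(j)})$.
2. Output the tree with these splits, if there is one.

---

A binary tree is determined by its quartet splits and can be built from them in polynomial time (Buneman, 1971).

**Theorem 2.** *Assume (A1), (A2$_r$), and one of the following:*

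*(a) $j=2$, (A3) holds, and $r>(3k+1)/4$;*

*(b) $j=4$, (A4) holds, and $r>(k+\sqrt k)/2$.*

*Then no model satisfying (A1) on a different tree has the same marginals of order $j$. Moreover, for $\delta\in(0,1)$, Algorithm 1 recovers the tree with probability at least $1-\delta$ whenever*

$$
n\ge100\,\gamma^{-2}\sigma^{-2j}\log(O^4/\delta).
$$

*Proof.* The conditions on $r$ give $2\ell-1\ge k+1$ and $\ell^2\ge k+1$ respectively. By Lemma 1, $\sigma_{k+1}(\mathcal B^{(j)})\ge\gamma\sigma^j$ for every incorrect split. A model on a different tree would make one of these values zero. This proves the first claim.

Each empirical operator averages i.i.d. terms of Hilbert–Schmidt norm at most 2, so its expected error in that norm is at most $2/\sqrt n$. Put $L=\log(O^4/\delta)$. By McDiarmid's inequality and a union bound, with probability at least $1-\delta$ all errors are at most

$$
2(1+\sqrt{2L})/\sqrt n<\gamma\sigma^j/2 .
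$$

Weyl's inequality then shows that every selected split is correct. □

## 5 From Tensors to Continuous Models

From now on, the observations are real and $K$ is a Gaussian RBF kernel of any fixed bandwidth.

The *mass* of a vector in $\mathbb R^r$ is the sum of its coordinates. A *point* is a vector of mass one, possibly with negative entries. Let $\mu=(1/r,\dots,1/r)$. A *signed model* on $12|34$ consists of a probability table $M$ of size at most $k\times k$ and points $a_u,b_u,c_v,d_v$. Its tensor is

$$
P=\sum_{u,v}M_{uv}\,(a_u\otimes b_u)\otimes(c_v\otimes d_v).
$$

We identify the state $u$ with the product $a_u\otimes b_u$. The $r\times r$ matrix $P_{st}$ is obtained by summing out the other two leaves.

Signed models can be converted to latent tree models. The linear map $x\mapsto\theta x+(1-\theta)\,\mathrm{mass}(x)\mu$ is invertible and preserves mass. For small $\theta>0$, it sends a given bounded set of points to probability vectors with entries at least $1/(2r)$. Each leaf draws a symbol $i\in[r]$ from its vector, and then an observation from $N(i,1)$.

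The embeddings of these $r$ normal distributions are translates of one Gaussian function, so they are linearly independent. Hence

$$
\mathcal C_{st}=\Psi P_{st}\Psi^*\quad\text{for a fixed injective }\Psi:\mathbb R^r\to\mathcal F. \tag{1}
$$

Thus (A2$_r$) holds if every $P_{st}$ is invertible. The table $M$ is unchanged. With a common $\theta$, equal tensors or marginals give equal distributions or marginals. It therefore suffices to construct signed models.

Our examples have four leaves, but the ambiguities in Theorems 4 and 6 occur for every $O\ge4$. To see this, make the symbol of leaf 4 hidden, and hang a rooted binary tree below it with positive invertible $r\times r$ transitions. This preserves the assumptions and the stated equalities.

## 6 Limits of Tree Metrics

A tree metric with a positive middle edge satisfies $d_{12}+d_{34}<d_{13}+d_{24}$ on the quartet $12|34$. This is also the comparison that neighbor joining makes on four leaves. For $r=k$, the metric of Song et al. (2014) satisfies it under (A3). The next theorem shows that no distance can do so throughout the class once a single singular value is lost.

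**Theorem 3.** *For every $k\ge3$, there is a model on $12|34$ satisfying (A1), (A2$_{k-1}$) and (A4) in which $(X_1,X_2)$ has the law of $(X_2,X_4)$, and $(X_3,X_4)$ has the law of $(X_1,X_3)$. Hence $d_{12}+d_{34}=d_{13}+d_{24}$ for every function $d$ of the bivariate law.*

*Proof.* Let $r=k-1$. Let $I$ consist of the first $k-2$ terms of $0,1,-1,2,-2,\dots$, and call the last of them $*$. Define involutions of $I$ by $j'=-j$ and $j''=1-j$, leaving $j$ fixed if the value falls outside $I$. This exception can occur only for $j=*$. Let $(e_j)_{j\in I}$ be a basis of the mass-zero vectors in $\mathbb R^r$.

Let $U$ be uniform on $[k]$. With probability $\lambda=1/2$ set $V=U$, and otherwise draw $V$ uniformly. Then (A4) holds. Take an orthonormal basis of the $k-1$ dimensions of mean-zero functions on $[k]$. Group it into scalar functions $\xi_j$ for $j\ne *$ and one $\mathbb R^2$-valued function $\xi_*$. Set

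$$
a_u=\mu+\sum_j\langle\alpha_j,\xi_j(u)\rangle e_j,\qquad b_u=\mu+\sum_j\langle\beta_j,\xi_j(u)\rangle e_{j'},
$$
$$
c_v=\mu+\sum_j\langle\eta_j,\xi_j(v)\rangle e_{j''},\qquad d_v=\mu+\sum_j\langle\omega_j,\xi_j(v)\rangle e_j .
$$

The identities $P_{12}=P_{24}$ and $P_{13}=P_{34}$ read

$$
\langle\alpha_j,\beta_j\rangle=\lambda\langle\beta_{j'},\omega_{j'}\rangle,\qquad
\lambda\langle\alpha_j,\eta_j\rangle=\langle\eta_{j''},\omega_{j''}\rangle\qquad(j\in I).
$$

For $j\ne*$, take $\alpha_j=\lambda^{1-4j}$, $\beta_j=\eta_j=\lambda^{2j}$ and $\omega_j=1$. This solves every equation that does not involve $*$. The remaining equations are solved by positive values of

$$
x=\langle\alpha_*,\beta_*\rangle,\quad \tilde x=\langle\beta_*,\omega_*\rangle,\quad y=\langle\alpha_*,\eta_*\rangle,\quad \tilde y=\langle\eta_*,\omega_*\rangle .
$$

Any such values are attained by $\alpha_*=(1,0)$, $\omega_*=(-1,1)$, $\beta_*=(x,x+\tilde x)$ and $\eta_*=(y,y+\tilde y)$. For each $j$, all six inner products among $\alpha_j,\beta_j,\eta_j,\omega_j$ are nonzero. Hence every $P_{st}$ is invertible. □

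## 7 The Threshold at Three Quarters

We now show that Theorem 2(a) is sharp. The idea is to connect the hidden states by transitions, each of which is invisible to at least one leaf.

**Theorem 4.** *Let $r\le(3k+1)/4$.*

*(a) There are models on all three quartet trees that satisfy (A1), (A2$_r$) and (A3) and have the same observed distribution.*

*(b) There are models on all three quartet trees that satisfy (A1), (A2$_r$) and (A4) and have the same pairwise marginals.*

*Proof.* Put $m=\lceil(r-1)/3\rceil$ and $q=r+m$. Then $q\le k$ and $q-1\in\{4m-2,4m-1,4m\}$.

We build a rooted tree on $q$ states, with hubs $h_1,\dots,h_m$. For $i<m$, the hub $h_i$ has four children, joined to it by edges of colors $1,2,3,4$. Its child of color 1 is $h_{i+1}$. The last hub has two, three or four children, as $q$ requires. We distribute the four colors among its edges so that each edge receives at least one.

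The $m$ edges of color $s$ partition the states into $r$ components. Let $x_s(w)\in\mathbb R^r$ be the coordinate vector of the component of $w$, and put

$$
P^*=\frac1q\sum_w x_1(w)\otimes x_2(w)\otimes x_3(w)\otimes x_4(w). \tag{2}
$$

We first check that $P^*_{st}=\Lambda_s\Lambda_t^\top/q$ is invertible, where $\Lambda_s$ has columns $x_s(w)$. The kernel of $\Lambda_s$ has the basis $n_{s,i}=\mathbf 1_w-\mathbf 1_{h_i}$, where $w$ is the child of $h_i$ of color $s$. For $s\ne t$, the matrix $(\langle n_{s,i},n_{t,j}\rangle)_{ij}$ has a positive diagonal. It is triangular, because an entry above the diagonal requires $s=1$ and an entry below requires $t=1$. If $\Lambda_s\Lambda_t^\top y=0$, then $\Lambda_t^\top y$ lies in $\ker\Lambda_s$ and is orthogonal to $\ker\Lambda_t$. It must therefore vanish, and so $y=0$.

Next we represent $P^*$ on $12|34$. The same argument applies to the other splits. Call an edge *left* if it has color 1 or 2, and *right* otherwise. If $w$ is joined to its parent $p$ by a left edge, set

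$$
a_w=2x_1(w)-x_1(p),\qquad b_w=2x_2(w)-x_2(p).
$$

For all other $w$, set $a_w=x_1(w)$ and $b_w=x_2(w)$. On a left edge,

$$
\tfrac12a_w\otimes b_w+\tfrac12x_1(p)\otimes x_2(p)=x_1(w)\otimes x_2(w)+(x_1(w)-x_1(p))\otimes(x_2(w)-x_2(p)). \tag{3}
$$

The last term vanishes because the edge has color 1 or 2.

Draw $W$ uniformly and start a walk there. If the edge to the parent is left, move up with probability $1/2$ and stop with probability $1/2$. If there is no such edge, stop. Let $U$ be the final state. By (3) and induction on depth,

$$
\mathbb E[a_U\otimes b_U\mid W]=x_1(W)\otimes x_2(W).
$$

Define $V,c_v,d_v$ in the same way from the right edges, with $U$ and $V$ independent given $W$. The resulting tensor is $P^*$. The support of $(U,V)$ contains every $(w,w)$, and contains $(p,w)$ or $(w,p)$ for every edge. It is therefore connected, which proves (a).

For (b), we change the hidden table while keeping its second moments. By the singular value decomposition, there are orthonormal bases $(f_i)$ of $L^2(U)$ and $(g_i)$ of $L^2(V)$ such that $f_1=g_1=1$ and

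$$
\mathbb Ef_i(U)g_j(V)=\lambda_i\mathbf 1_{i=j},\qquad 1=\lambda_1>\lambda_2\ge\dots\ge\lambda_q\ge\lambda_{q+1}:=0 .
$$

We realize this spectrum by a classical averaging construction (cf. Perfect and Mirsky, 1965). Let $\mathcal P_j$ be the partition of $[q]$ into $\{1\},\dots,\{j-1\}$ and $\{j,\dots,q\}$. Let $(\xi_i)$ be orthonormal under the uniform law, with $\xi_1=1$, such that $\xi_1,\dots,\xi_j$ span the $\mathcal P_j$-measurable functions.

Draw $\tilde U$ uniformly, and independently draw $j$ with probability $\lambda_j-\lambda_{j+1}$. Then draw $\tilde V$ uniformly from the $\mathcal P_j$-block of $\tilde U$. This gives $\mathbb E\xi_i(\tilde U)\xi_j(\tilde V)=\lambda_i\mathbf 1_{i=j}$, and (A4) holds with $\gamma=1-\lambda_2$.

Finally, expand $a_u,b_u$ in the basis $(f_i)$ and $c_v,d_v$ in the basis $(g_i)$. Replace both bases by $(\xi_i)$. The new vectors still have mass one, and every $P_{st}$ is unchanged. □

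## 8 The Threshold near One Half

To obtain a positive hidden table, we must write many products as positive mixtures of one short list of products. We use polynomial interpolation, which also underlies Derksen's (2013) proof that Kruskal's condition is sharp. The additional step is a normalization that cancels the alternating signs of the interpolation weights.

**Lemma 5.** *For every $\rho\ge1$, there are points $a_u,b_u\in\mathbb R^\rho$ for $u\in[2\rho-1]$, and points $a(x),b(x)\in\mathbb R^\rho$ for $x\ge2\rho$, such that*

$$
a(x)\otimes b(x)=\sum_u\alpha_u(x)\,a_u\otimes b_u,\qquad\alpha_u(x)>0,\qquad\sum_u\alpha_u(x)=1 .
$$

*At any $\rho$ distinct values of $x$, the points $a(x)$ form a basis, and so do the points $b(x)$.*

*Proof.* Let

$$
f(x)=\prod_{j=1}^{\rho-1}(x-j-\tfrac12),\qquad g(x)=\prod_{j=\rho}^{2\rho-2}(x-j-\tfrac12).
$$

Choose two bases $\nu,\nu'$ of the polynomials of degree below $\rho$, whose members sum to $f$ and $g$ respectively. Put $a(x)=\nu(x)/f(x)$, $b(x)=\nu'(x)/g(x)$, $a_u=a(u)$ and $b_u=b(u)$. These are points, and the last claim follows from the Vandermonde determinant.

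The entries of $\nu\otimes\nu'$ have degree at most $2\rho-2$. Let $L_u$ be the Lagrange polynomials for the nodes $1,\dots,2\rho-1$. Interpolation gives the identity with

$$
\alpha_u(x)=L_u(x)\,\frac{f(u)g(u)}{f(x)g(x)} .
$$

For $x\ge2\rho$ the denominator is positive. Both $L_u(x)$ and $f(u)g(u)$ have sign $(-1)^{2\rho-1-u}$, so $\alpha_u(x)>0$. Comparing masses shows that the weights sum to one. □

A list of this kind covers $\rho$ dimensions with $2\rho-1$ states. Using $\ell$ lists on each side saves $\ell$ states, but positivity then requires every left list to meet every right list. This is the source of the square root.

**Theorem 6.** *(a) If $r\le(k+\sqrt k)/2$, there is a model on $12|34$ satisfying (A1), (A2$_r$) and (A4) whose observed distribution is a mixture of at most $k$ product distributions. This distribution also arises, under (A1), on both other quartet trees.*

*(b) If $2r-k\le\sqrt r$, and in particular if $r\le k/2+\sqrt{k/8}$, there are models on all three quartet trees that satisfy (A1), (A2$_r$) and (A4) and have the same observed distribution.*

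*Proof.* Put $\ell=\max(1,2r-k)$ and $q=\max(r,\ell^2)$. Then $\ell\le r$, $2r-\ell\le k$ and $q\le k$. Place the labels $w=1,\dots,q$ in an $\ell\times\ell$ array. We require every cell to be occupied, and the first $\ell$ labels to fill the diagonal.

Let $\rho_i\ge1$ count the labels $w\le r$ in row $i$. Divide the coordinates of $\mathbb R^r$ into blocks of sizes $\rho_i$, and apply Lemma 5 in each block. Give the labels in row $i$ distinct values of $x$, and call the resulting points $x_1(w)$ and $x_2(w)$. The states of $U$ are the members of all the lists, and there are $\sum_i(2\rho_i-1)=2r-\ell$ of them. We have

$$
x_1(w)\otimes x_2(w)=\sum_u\alpha_u(w)\,a_u\otimes b_u,
$$

where $\alpha_u(w)$ is positive for $u$ in the list of the row of $w$, and zero otherwise. Using columns in place of rows, construct $x_3(w),x_4(w)$, the states of $V$, and weights $\beta_v(w)$.

For a positive probability vector $\pi$, set $M_{uv}=\sum_w\pi_w\alpha_u(w)\beta_v(w)$. Every row shares a label with every column, so $M$ is positive. The tensor is

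$$
P=\sum_{w=1}^q\pi_w\,x_1(w)\otimes x_2(w)\otimes x_3(w)\otimes x_4(w).
$$

At each leaf, the points $x_s(1),\dots,x_s(r)$ form a basis. Hence all $P_{st}$ are invertible when $\pi$ is close enough to the uniform law on $[r]$. On any quartet tree, we can also obtain $P$ by setting both hidden variables equal to $w$. This proves (a).

In case (b) we have $q=r$. At each leaf, apply the linear map that sends $x_s(w)$ to the $w$th coordinate vector. It preserves mass, and it makes $P$ symmetric in the four leaves. Permuting the leaves gives the other two models. □

## 9 Sample Complexity Lower Bounds

The rates in Theorem 2 are worse than the full rank rate $\sigma^{-2}$. We now show that this loss is unavoidable near both thresholds.

**Theorem 7.** *Fix $k$, $r$ and the Gaussian kernel. There are $\gamma,c,\sigma_0>0$ such that the following holds for $\sigma\le\sigma_0$. Consider estimators that recover the tree with probability at least $3/4$ for every four-leaf model in a given class.*

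*(a) If $r\le4\lfloor k/5\rfloor$, the class (A1), (A2$_r$), (A3) requires $n\ge c\sigma^{-4}$.*

*(b) If $r\le8\lfloor(k-5)/15\rfloor+1$, the class (A1), (A2$_r$), (A4) requires $n\ge c\sigma^{-8}$.*

For large $k$, each range overlaps the corresponding range of Theorem 2 in an interval of length proportional to $k$. Since (A2$_r$) strengthens as $r$ grows, we may take $r$ equal to its stated upper limit in each part.

### 9.1 Attenuating a Subspace

We make two models close by shrinking the directions in which they differ. Shrinking directions at two leaves by $\tau$ would usually create a singular value of order $\tau^2$. Condition (4) below prevents this.

**Lemma 8.** *Let $P^*$ have invertible pairwise marginals. Let $N_1,\dots,N_4$ be spaces of mass-zero vectors with*

$$
y^\top(P^*_{st})^{-1}x=0\qquad(x\in N_s,\ y\in N_t,\ s\ne t). \tag{4}
$$

*Take signed models on two different trees. Suppose each tensor differs from $P^*$ by a sum of product tensors, each having at least $j\ge2$ factors in the corresponding spaces $N_s$. Then, for all small $\sigma$, there are two latent tree models with these same hidden tables that satisfy (A2$_r$) and require $n\ge c\sigma^{-2j}$ samples to distinguish with error at most $1/4$.*

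*Proof.* Let $\Pi_s$ be the orthogonal projection onto $N_s$. For $0<\tau\le1$, apply $D_s=I-(1-\tau)\Pi_s$ to the points of leaf $s$. This preserves mass and keeps the points bounded.

We have $D_s^{-1}=I+(\tau^{-1}-1)\Pi_s$, and (4) gives $\Pi_t(P^*_{st})^{-1}\Pi_s=0$. Hence $\|(D_sP^*_{st}D_t)^{-1}\|\le C/\tau$. Both transformed tensors lie within $C\tau^j$ of the transformed $P^*$.

Convert them as in Section 5, using one $\theta$ for all $\tau$. By Weyl's inequality and (1), both satisfy $\sigma_r(\mathcal C_{st})\ge c'\tau$ for small $\tau$. Their symbol distributions have entries at least $(2r)^{-4}$, so their $\chi^2$ divergence is at most $C'\tau^{2j}$. This also bounds the Kullback–Leibler divergence between the observed laws. Take $\tau=\sigma/c'$ and apply Pinsker's inequality to $n$ samples. □

### 9.2 Proof of Theorem 7(a)

Let $m=\lfloor k/5\rfloor$ and $r=4m$. Join $m$ hubs in a path of uncolored edges, rooted at one end. Give each hub four terminal children, of colors $1,\dots,4$. There are $q=5m$ states, and each color defines $r$ components. Define $P^*$ by (2). The matrices $(\langle n_{s,i},n_{t,j}\rangle)_{ij}$ from Theorem 4 are now identities, so every $P^*_{st}$ is invertible.

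Let $N_s$ be spanned by the differences $x_s(h)-x_s(h')$ over hubs $h,h'$. The color-$s$ child $w$ of $h$ is a singleton component for any $t\ne s$. Therefore $P^*_{st}x_t(w)=x_s(h)/q$, and

$$
x_t(h')^\top(P^*_{st})^{-1}x_s(h)=q\,x_t(h')^\top x_t(w)=0 .
$$

This proves (4).

Repeat the walk construction of Theorem 4, treating uncolored edges as left. The hidden support is again connected. The last term of (3) now lies in $N_1\otimes N_2$. By the same induction, the tensor differs from $P^*$ by an element of $N_1\otimes N_2\otimes\mathbb R^r\otimes\mathbb R^r$. The corresponding statement holds for $13|24$, so Lemma 8 applies with $j=2$. □

### 9.3 Proof of Theorem 7(b)

Let $m=\lfloor(k-5)/15\rfloor$ and $r=8m+1$. Call $12,34,13,24$ the *sides*. Choose a basis $e_{S,i},f_{S,i}$ of the mass-zero vectors, indexed by sides $S$ and $i\in[m]$. Put

$$
e_{S,0}=-\sum_{i=1}^me_{S,i},\qquad Q_S=\sum_{i=0}^me_{S,i}\otimes e_{S,i},\qquad N_s=\mathrm{span}\{e_{S,i}:S\ni s\}.
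$$

We regard $Q_S$ as a tensor on the leaves of $S$. Square brackets denote a tensor completed by $\mu$ at all remaining leaves.

**The reference tensor.** Fix a side $S=\{s<t\}$ and $i\in[m]$, and abbreviate $e=e_{S,i}$ and $f=f_{S,i}$. Define two products of four points by the following table.

| | leaf $s$ | leaf $t$ | each other leaf |
|---|---|---|---|
| $w^+_{S,i}$ | $\mu+e+2f$ | $\mu+e+f$ | $\mu+e$ |
| $w^-_{S,i}$ | $\mu+e-f$ | $\mu+e-2f$ | $\mu+f$ |

Let $z_s$ be the marginal of $\sum_{S,i}(w^+_{S,i}-w^-_{S,i})$ at leaf $s$. It has mass zero. For a small constant $\varepsilon>0$, set

$$
Z=\sum_{S,i}(w^+_{S,i}-w^-_{S,i})-\sum_{s=1}^4[z_s],\qquad P^*=\mu^{\otimes4}+\varepsilon\sum_S[Q_S]+\varepsilon^3Z .
$$

In the basis $\mu,e_{S,i},f_{S,i}$, each $P^*_{st}$ is block diagonal. It has the entry 1 for $\mu$, and one block for each side $S$.

Suppose first that $S\ne\{s,t\}$. The block is invertible, because in each column of the table the two vectors minus $\mu$ form a basis of $\mathrm{span}(e,f)$. One of $s,t$ lies outside $S$, so this block contributes nothing to (4).

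For $S=\{s,t\}$, we use

$$
(e+2f)\otimes(e+f)-(e-f)\otimes(e-2f)=3(e\otimes f+f\otimes e).
$$

With the $e$ coordinates first, the block is

$$
\begin{pmatrix}\varepsilon Q_S&3\varepsilon^3I\\3\varepsilon^3I&0\end{pmatrix}.
$$

It is invertible, and the upper left corner of its inverse is zero. Thus every $P^*_{st}$ is invertible and (4) holds.

**The hidden states.** We construct $15m+5$ states for the side $12$. Write $e_i=e_{12,i}$ and $f_i=f_{12,i}$. Since the $e_i$ sum to zero,

$$
\mu\otimes\mu+\varepsilon Q_{12}=(1-(m+1)\varepsilon)\,\mu\otimes\mu+\varepsilon\sum_{i=0}^m(\mu+e_i)\otimes(\mu+e_i). \tag{5}
$$

Start with the $m+1$ products in the sum and two copies of $\mu\otimes\mu$. We repeatedly replace a state by several states of which it is a positive mixture. This keeps (5) a positive mixture of all states, and never decreases their span.

First, for each $i\ge1$, replace $(\mu+e_i)\otimes(\mu+e_i)$ by the three states

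$$
(\mu+e_i+pf_i)\otimes(\mu+e_i+p'f_i),\qquad(p,p')=(2,1),\ (-1,-2),\ (-4,4),
$$

with weights $4/9,4/9,1/9$. This is valid because $p$, $p'$ and $pp'$ all have mean zero. It adds $2m$ states. The $(1,2)$-factors of $w^\pm_{12,i}$ are now states.

Next we refine the copies of $\mu\otimes\mu$, and call their descendants *central*. To insert a product of points $x\otimes y$, replace a central state $a\otimes\mu$ by the three states

$$
(2a-x)\otimes\mu,\qquad x\otimes y,\qquad x\otimes(2\mu-y),
$$

with weights $1/2,1/4,1/4$. This adds two states and puts both $x\otimes y$ and $x\otimes\mu$ in the central span. A state with second factor $\mu$ remains available for the next insertion.

Starting from the first copy, insert the $(1,2)$-factors of all $w^\pm_{13,i}$ and $w^\pm_{34,i}$. Starting from the second copy, with the roles of the factors exchanged, insert those of all $w^\pm_{24,i}$. These steps add $12m$ states.

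Finally, replace an available $a\otimes\mu$ by $(a\pm z_1)\otimes\mu$, and an available $\mu\otimes b$ by $\mu\otimes(b\pm z_2)$, with equal weights. The total is $(m+3)+2m+12m+2=15m+5\le k$. The central span contains

$$
\mu\otimes\mu,\qquad z_1\otimes\mu,\qquad\mu\otimes z_2,\qquad e_{13,i}\otimes\mu,\qquad\mu\otimes e_{24,i}.
$$

Construct the states of the other three sides in the same way. None of them depends on $\varepsilon$.

**The two models.** Consider

$$
P=(\mu\otimes\mu+\varepsilon Q_{12})\otimes(\mu\otimes\mu+\varepsilon Q_{34})+\varepsilon\big([Q_{13}]+[Q_{24}]\big)+\varepsilon^3Z .
$$

We expand it in products of a state of $12$ and a state of $34$. For small $\varepsilon$, (5) gives the first term coefficients at least $c$ on pairs of central states, and at least $c\varepsilon^2$ on all pairs. The second term can be expanded on pairs of central states, with coefficients of size at most $C\varepsilon$. The third can be expanded with coefficients of size at most $C\varepsilon^3$.

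Fix $\varepsilon$ small enough that all total coefficients are positive. They sum to one, because $P$ has mass one. Thus $P$ is a signed model on $12|34$ satisfying (A4), and

$$
P-P^*=\varepsilon^2Q_{12}\otimes Q_{34}\in N_1\otimes N_2\otimes N_3\otimes N_4 .
$$

The sides $13$ and $24$ give a signed model on $13|24$ with the same property. Lemma 8 with $j=4$ completes the proof. □

These two models also have identical three-leaf marginals, since each $N_s$ has mass zero. In the range of Theorem 7(b), marginals of order four are therefore necessary.

## 10 Conclusions

We have determined how far the rank assumption of Song et al. (2014) can be relaxed for structure learning. Tree metrics need all $k$ singular values, and pairwise marginals need about three quarters of them. With positive hidden tables, the whole distribution needs slightly more than half. Near the latter two thresholds, the optimal sample sizes grow as $\sigma^{-4}$ under (A3) and $\sigma^{-8}$ under (A4). We have not determined the constant in front of $\sqrt k$ when both competing models are positive, or the optimal exponent of $\sigma$ outside the ranges of Theorem 7.
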